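# A note on the optimal cost of structural learning with d-separation trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Guo and Jing measured a d-separation tree $T$ by a cost $f(T)$, which counts the conditional independence tests inside its nodes. We determine, for every reduced tree, how far this cost can be lowered when tests are answered by a d-separation oracle. If only $T$ is known, every deterministic algorithm needs $f(T)/7$ tests in the worst case, even if it chooses arbitrary tests adaptively. If the directed acyclic graph (DAG) has in-degree at most $d$, the tests of order at most $d$ inside the nodes determine its Markov equivalence class. This holds although finding separators inside the nodes can require unbounded order when $d=2$. For $d\ge 4$, every fixed list of pairwise tests that works given $T$ and $d$ is at least $d/(d+2)$ times as long as ours. We also characterize the collections of variable sets that can replace the tree, and close a gap of a factor $d$ for learning from Markov blankets.

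*Keywords:* Bayesian network; Conditional independence test; Lower bound; Minimal d-separation tree; Structural learning; Triangulated graph

## 1. Introduction

A constraint-based algorithm recovers the Markov equivalence class of a DAG from conditional independence tests. The IC algorithm [14] and the PC algorithm [11] do this by searching for a d-separator of each pair of variables. Xie, Geng and Zhao [16] showed that the search can be confined to the nodes of a d-separation tree $T$. Liu, Guo and Jing [7] bounded the resulting number of tests by

$$f(T)=\sum_{C}\binom{|C|}{2}2^{|C|-2},$$

where $C$ runs over the nodes. They proved that $f$ decreases when the tree is refined, and that the minimal trees are the clique trees of minimal triangulations of the moral graph. Since $f(T)$ is the cost of one particular search, it is natural to ask how many tests a tree really requires.

Some lower bounds are known. For $n$ variables and in-degree at most $d$, Mokhtarian et al. [8,9] gave an adaptive algorithm that uses $O(nd^22^d)$ tests once the Markov blankets are known. They also proved a lower bound of $\Omega(n^2+nd2^d)$ for learning without that knowledge. Zhang, Shiragur and Uhler [17] and Franquesa Monés, Zhang and Uhler [4] proved bounds exponential in the size of the largest undirected clique of the essential graph. These arguments use one clique or disjoint cliques. The nodes of a tree overlap, and one test can then examine many nodes at once.

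We first show that the cost can be lowered greatly for sparse DAGs. If the in-degree is at most $d$, the tests of order at most $d$ inside the nodes suffice, and the equivalence class can be computed from them in time polynomial in $n$ and their number (Theorem 2). This does not follow from a search for separators. Even for $d=2$, a pair may have no small separator in any node of any minimal tree (Example 2).

We then prove lower bounds that hold for every reduced tree. For $d\ge4$, our list is optimal among fixed lists of pairwise tests up to a factor $d/(d+2)$. Without a bound on the in-degree, the shortest such list is exactly the list counted by $f$ with repetitions removed (Theorem 3). In that case, deterministic adaptive algorithms with arbitrary tests still need $f(T)/7$ tests (Theorem 4). This also removes the gap of a factor $d$ left in [8,9] for $n\ge 2d$. Finally, we determine which collections of sets can take the place of the nodes (Theorem 5).

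Section 2 gives the notation. Section 3 contains the results and compares them with earlier work. Section 4 concludes.

## 2. Notation and definitions

Our terminology is that of [6,7], except that graphs need not be connected. The vertex set is $V$, and $n=|V|$. We write $K-v$ for $K\setminus\{v\}$.

### 2.1. Triangulated graphs

Let $H$ be a triangulated graph, and let $N(v)$ be the set of neighbors of $v$. A numbering of $V$ is *perfect* if the earlier neighbors of every vertex form a complete set. Maximum cardinality search [12] gives a perfect numbering that starts with any prescribed complete set, in any prescribed order. A path is *induced* if it has no chord.

**Lemma 1.** *Fix a perfect numbering of $H$.*

1. *No interior vertex of an induced path is later than both of its neighbors on the path.*
2. *On a walk starting at $y$, the first vertex that is earlier than $y$, if there is one, is adjacent to $y$.*

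**Proof.** In (1), the two neighbors would be adjacent. For (2), call that vertex $z$. The walk up to $z$ contains an induced path from $y$ to $z$ whose interior vertices are later than both ends. By (1), applied to the latest of them, there are no interior vertices. □

### 2.2. Directed graphs and tests

For a DAG $G$, the *family* of $v$ is $fa(v)=pa(v)\cup\{v\}$. The *in-degree* of $G$ is $\max_v|pa(v)|$, and a *sink* is a vertex without children. Two vertices are adjacent in the moral graph $G^m$ exactly when they lie in a common family. For $W\subseteq V$, put

$$G\langle W\rangle=(G_{An(W)})^m .$$

We write $A\perp B\mid Z$ if $Z$ d-separates $A$ and $B$. We use four standard facts.

- $A\perp B\mid Z$ if and only if $Z$ separates $A$ and $B$ in $G\langle A\cup B\cup Z\rangle$ [6].
- If $z\notin fa(c)$ is not a descendant of $c$, then $z\perp c\mid pa(c)$ [6].
- Two DAGs are *equivalent*, that is, have the same d-separations, if and only if they have the same skeleton and v-structures [14]. They then have the same moral graph.
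- An edge $v\to c$ is *covered* if $pa(c)=fa(v)$. Reversing it gives an equivalent DAG [2] and exchanges the numbers of parents of $v$ and $c$.

A *test* $(a,b\mid Z)$ asks whether $a\perp b\mid Z$, where the pair $a,b$ is unordered. Its *order* is $|Z|$ and its *support* is $Z\cup\{a,b\}$. A *set test* $(A,B\mid Z)$ asks the same question for disjoint sets. All answers are assumed correct.

### 2.3. d-separation trees and their costs

By Lemma 2 of [7], the reduced d-separation trees of $G$ are the clique trees of the triangulations of $G^m$. So throughout, $T$ is a clique tree of a triangulated graph $H$, and

$$\mathcal D(T)=\{G: G^m\text{ is a subgraph of }H\}$$

is the class of DAGs that have $T$ as a d-separation tree. If $G^m=H$, then $T$ is minimal for $G$, by Theorem 2 of [7]. The decomposition method rests on the following result.

**Theorem 1.** *(See Xie et al. [16].) Let $G\in\mathcal D(T)$. Two vertices in a common node of $T$ have a d-separator if and only if they have one inside some node that contains them both.*

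**Definition 1.** A test is *local* if its support lies in a node of $T$, or equivalently is complete in $H$. With $N_k$ the number of complete sets of size $k$ in $H$, put

$$g_d(T)=\sum_{k=2}^{d+2}\binom k2N_k,\qquad g(T)=\sum_{k\ge2}\binom k2N_k,\qquad h(T)=\sum_{k\ge2}\binom{k-1}2N_k .$$

Thus $g(T)$ is the number of local tests, and $g_d(T)$ is the number of those of order at most $d$. A set of size $k$ contains $\varphi(k)=\binom k22^{k-2}$ tests, so $f(T)=\sum_C\varphi(|C|)\ge g(T)$. If the largest node has $\omega$ vertices and $d$ is fixed, then $g_d(T)=O(n\omega^{d+1})$, whereas $f(T)\ge\varphi(\omega)$.

**Example 1.** The minimal tree in Example 3 of [7] has nodes $\{1,2,3,4\}$, $\{1,4,5\}$, $\{4,5,6\}$ and $\{4,6,7\}$. Here $N_2=12$, $N_3=7$ and $N_4=1$, so $f=42$, $g=39$ and $h=10$.

The next example shows that the order of the tests in Theorem 1 cannot be bounded in terms of the in-degree.

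**Example 2.** Let $m\ge2$ and $Z=\{z_1,\dots,z_m\}$. Let $H_0$ have the cliques $Z\cup\{u,v\}$ and $Z\cup\{v,q_i,q_{i+1}\}$ for $1\le i<m$. For each edge $ab$ of $H_0$, add a vertex $c_{ab}$ adjacent to $a$ and $b$. The resulting graph $H$ is triangulated. For $S\subseteq Z$, let $G_S$ have the edges

- $q_1\to\cdots\to q_m\to v$;
- $u\to z_i\to q_i$ for $z_i\in S$, and $u\to z_i\leftarrow v$ for $z_i\notin S$;
- $a\to c_{ab}\leftarrow b$ for each edge $ab$ of $H_0$.

Each $G_S$ has in-degree $2$ and moral graph $H$, so its minimal trees are the clique trees of $H$. The single vertex $q_m$ d-separates $u$ and $v$. However, the only nodes containing both $u$ and $v$ are $Z\cup\{u,v\}$ and $\{u,v,c_{uv}\}$. A d-separator inside either node must contain $S$ and avoid the common children of $u$ and $v$, so it equals $S$.

Hence a fixed list that finds a local d-separator for every $G_S$ contains all $2^m$ tests $(u,v\mid S)$, one of which has order $m$. By Theorem 2 below, $g_2(T)=O(m^4)$ local tests of order at most $2$ nevertheless determine the equivalence class.

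## 3. The optimal number of tests

### 3.1. Local tests of low order

Following [8], we remove one vertex at a time. The difficulty is to recognize a vertex that can be removed when separators cannot be found.

Let $P\cup\{v\}$ be complete in $H$, with $v\notin P$. Fix a perfect numbering that starts with $P\cup\{v\}$. For $y\in N(v)\setminus P$, let $B_y$ consist of $y$ and its earlier neighbors. This set is complete and contains $v$. For $\{v,y\}\subseteq K\subseteq B_y$, call $z\in B_y\setminus K$ *linked* if

$$z\not\perp v\mid K-v\qquad\text{and}\qquad z\not\perp y\mid K-y .$$

**Definition 2.** The pair $(v,P)$ is *admissible* if the following conditions hold.

- **(A1)** $v\not\perp p\mid Z$ whenever $p\in P$, $Z\subseteq P-p$ and $|Z|\le d$.
- **(A2)** If $(a,b\mid Z)$ is local, $|Z|\le d$, $v\in Z$ and $a\perp b\mid Z$, then $a\perp b\mid Z-v$.
- **(A3)** Suppose that $y\in N(v)\setminus P$, $\{v,y\}\subseteq K\subseteq B_y$, $|K|\le d+1$ and $v\not\perp y\mid K\setminus\{v,y\}$. Then there is a linked vertex $x$ such that every other $z\in B_y\setminus K$ with $z\not\perp x\mid K-v$ is also linked.

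These conditions involve only local tests of order at most $d$.

**Lemma 2.** *If $v$ is a sink of $G\in\mathcal D(T)$, then $(v,pa(v))$ is admissible for the answers of $G$, whatever the in-degree of $G$.*

**Proof.** Put $P=pa(v)$. Condition (A1) holds because adjacent vertices cannot be d-separated.

For (A2), suppose that $a\not\perp b\mid Z-v$. Some path from $a$ to $b$ in $G\langle (Z-v)\cup\{a,b\}\rangle$ avoids $Z-v$. This graph does not contain the sink $v$, and it is a subgraph of $G\langle Z\cup\{a,b\}\rangle$. Hence $a\not\perp b\mid Z$.

For (A3), take a path $\pi$ from $y$ to $v$ in $G\langle K\rangle$ whose interior avoids $K$. The vertex before $v$ on $\pi$ lies in $P$, so it is earlier than $y$. By Lemma 1(2), $\pi$ has an interior vertex $x\in B_y$. Since $x\in An(K)$, the two parts of $\pi$ on either side of $x$ show that $x$ is linked.

Now let $z\not\perp x\mid K-v$. Some path from $z$ to $x$ in $G\langle (K-v)\cup\{x,z\}\rangle$ avoids $K-v$. This graph does not contain $v$, and it is a subgraph of $G\langle K\cup\{z\}\rangle$ because $x\in An(K)$. Continuing the path along either part of $\pi$ shows that $z$ is linked. □

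**Lemma 3.** *Let $G\in\mathcal D(T)$ have in-degree at most $d$, and let $(v,P)$ be admissible for its answers. Then every neighbor of $v$ in $G^m$ lies in $P$.*

**Proof.** Suppose not. Let $y$ be the last neighbor of $v$ in $G^m$ under the perfect numbering. Then $y\notin P$; put $B=B_y$. We first note:

(∗) *Every walk from $y$ to $v$ in $G^m$ with a nonempty interior has an interior vertex in $B$.*

Indeed, the vertex before $v$ is either $y$ or earlier than $y$, and in the second case Lemma 1(2) applies.

Fix a topological order of $G$. Let $c$ be the last vertex in this order with $\{v,y\}\subseteq fa(c)$, and put $K=fa(c)$. Every vertex of $K-y$ is adjacent to $y$. It is also $v$ or a neighbor of $v$ in $G^m$, and so precedes $y$ in the perfect numbering. Thus $K\subseteq B$. Moreover, $|K|\le d+1$ and $v\not\perp y\mid K\setminus\{v,y\}$.

*Every linked vertex is a descendant of $c$.* Suppose that $z$ is linked and is not a descendant of $c$. Then $z\perp c\mid K-c$, which is an immediate contradiction if $c=v$. If $c\ne v$, then (A2) gives $z\perp c\mid K\setminus\{c,v\}$. Since $v$ is a parent of $c$, this is a separation in $G\langle K\cup\{z\}\rangle$. But $z$ is linked, so that graph has a path from $z$ to $v$ avoiding $K-v$. Appending the edge $vc$ gives a contradiction.

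Let $x$ be the vertex supplied by (A3). It is a descendant of $c$, so $K\subseteq An(\{x\})$. Let $D$ be the component of $x$ in the graph obtained from $G\langle\{x\}\rangle$ by deleting $K$. Every $z\in D\cap B$ other than $x$ satisfies $z\not\perp x\mid K-v$. By (A3), all vertices of $D\cap B$ are therefore linked.

Let $z$ be the first vertex of $D\cap B$ in the topological order. It is a descendant of $c$, so $G\langle K\cup\{z\}\rangle=G\langle\{z\}\rangle$. Since $z$ is linked, this graph has a path from $z$ to $v$ and a path from $z$ to $y$ whose interiors avoid $K$. Their interior vertices lie in $D$ and are proper ancestors of $z$. By the choice of $z$, none of them is in $B$.

Let $p$ and $p'$ be the vertices that follow $z$ on these two paths. The only neighbors of $z$ in $G\langle\{z\}\rangle$ are its parents, so $p$ and $p'$ are equal or adjacent in $G^m$. Deleting $z$ and joining the two paths thus gives a walk from $y$ to $v$ in $G^m$ whose interior avoids $B$. By (∗) the interior is empty, so $p=v$ and $p'=y$. Hence $\{v,y\}\subseteq fa(z)$. Since $z$ comes after $c$, this contradicts the choice of $c$. □

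**Lemma 4.** *Under the assumptions of Lemma 3, $G$ is equivalent to a DAG of in-degree at most $d$ in which $v$ is a sink with parent set $P$.*

**Proof.** Suppose that $v$ has a child, and let $c$ be its first child in a topological order. By Lemma 3, $fa(v)\cup fa(c)\subseteq P\cup\{v\}$, so the tests below are local. They have order at most $d$.

If $p\in pa(v)\setminus pa(c)$, then $p\perp c\mid pa(c)$. By (A2), $p\perp c\mid pa(c)-v$, which the path $p\to v\to c$ contradicts. If $q\in pa(c)\setminus fa(v)$, then $q$ precedes $c$ and so is not a descendant of $v$. Hence $q\perp v\mid pa(v)$, contrary to (A1).

Thus $v\to c$ is covered. Reversing it preserves the answers, the moral graph and the bound on the in-degree, and leaves $v$ with one child fewer. Repeating this makes $v$ a sink with $pa(v)\subseteq P$. Any $p\in P\setminus pa(v)$ would then satisfy $p\perp v\mid pa(v)$, contrary to (A1). □

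**Theorem 2.** *Let $G,G'\in\mathcal D(T)$, where $G$ has in-degree at most $d$. If they agree on all local tests of order at most $d$, then they are equivalent. Given $T$, $d$ and the answers to these tests, a DAG equivalent to $G$ can be computed in time polynomial in $n$ and $g_d(T)$.*

**Proof.** We use induction on $n$, the case $n=1$ being trivial. Let $v$ be a sink of $G'$, with parent set $P$. By Lemma 2, $(v,P)$ is admissible for the common answers. By Lemma 4, we may assume that $v$ is also a sink of $G$ with parent set $P$.

Deleting a sink does not change the answers to tests that do not involve it. Hence $G-v$ and $G'-v$ satisfy the hypotheses for the triangulated graph $H-v$, and are equivalent. Restoring $v$ adds the same edges and v-structures to both.

For the algorithm, examine all pairs $(v,P)$ with $P\cup\{v\}$ complete and $|P|\le d$. There are at most $n+2g_d(T)$ of them, and each can be checked against Definition 2 in polynomial time. By Lemma 2, some pair is admissible. By Lemma 4, it is correct to give $v$ the parents $P$ and continue with $H-v$. □

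In the procedure of [7] the moral graph is known. One may then take $d+1$ to be the size of its largest clique, which can be much smaller than the largest node of $T$.

### 3.2. Lower bounds

Our hard instances come from deleting one edge of a DAG without v-structures, as in [4,8,17]. We need to know precisely which tests notice the deletion.

Let $F$ be a triangulated subgraph of $H$ on $V$. Directing its edges from earlier to later in a perfect numbering gives a *perfect DAG* of $F$, whose moral graph is $F$. By Lemma 1(1), an induced path of $F$ has no collider in this DAG. Hence d-separation in a perfect DAG is separation in $F$.

Let $t=(u,v\mid S)$ be a test whose support is complete in $F$. Take a perfect DAG whose numbering starts with $S,u,v$, delete the edge $u\to v$, and call the result $G_{F,t}$. It belongs to $\mathcal D(T)$ and is not equivalent to a perfect DAG of $F$. A set test *detects $t$ in $F$* if its answer in $G_{F,t}$ differs from the answer given by separation in $F$.

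**Lemma 5.** *Suppose that $(A,B\mid Z)$ detects $t=(u,v\mid S)$ in $F$. Then:*

1. *$F$ has an induced path from $A$ to $B$ avoiding $Z$, and every such path uses the edge $uv$;*
2. *$Z\cap N_F(u)\cap N_F(v)=S$.*

**Proof.** Deleting an edge destroys no d-separation. So $A\perp B\mid Z$ holds in $G_{F,t}$, while $Z$ does not separate $A$ and $B$ in $F$. An induced path from $A$ to $B$ avoiding $Z$ therefore exists, and it has no collider in the perfect DAG. If it did not use $uv$, it would remain unblocked in $G_{F,t}$. This proves (1).

Take such a path. It contains no common neighbor of $u$ and $v$, so its other edges at $u$ and $v$ point away from these vertices. If $s\in S\setminus Z$, replace the edge $uv$ by $u\leftarrow s\to v$. If $w\in Z\setminus S$ is a common neighbor of $u$ and $v$, replace it by $u\to w\leftarrow v$. Either replacement gives an unblocked path in $G_{F,t}$, a contradiction. □

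**Theorem 3.** *Let $L$ be a fixed list of tests, not necessarily local and of any order. Suppose that $L$ distinguishes every two inequivalent DAGs of in-degree at most $d$ in $\mathcal D(T)$.*

1. *If $d\ge2$, then $|L|\ge g_{d-1}(T)$.*
2. *If $d\ge4$, then $|L|\ge g_d(T)-(d+1)N_{d+2}\ge\frac{d}{d+2}\,g_d(T)$.*
3. *If $d\ge4$ and all tests of $L$ are local, then $|L|\ge g_d(T)-N_{d+2}$.*

*In particular, with no bound on the in-degree, the shortest such list has exactly $g(T)$ tests.*

**Proof.** Define the *trace* of a test $(a,b\mid Z)$ to be $(a,b\mid Z\cap N(a)\cap N(b))$, with neighborhoods taken in $H$. We count the local tests that must occur as traces of members of $L$.

(1) Let $t=(u,v\mid S)$ be local with $|S|\le d-1$. Form $F$ by making $S\cup\{u,v\}$ complete and joining every other vertex of $N(u)\cap N(v)$ to $u$ and $v$, with no further edges. Both $G_{F,t}$ and the perfect DAG it comes from have in-degree at most $d$. So some $(a,b\mid Z)\in L$ detects $t$ in $F$.

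The vertices $u$ and $v$ have the same closed neighborhood in $F$, so the only induced path through the edge $uv$ is that edge itself. By Lemma 5, $\{a,b\}=\{u,v\}$ and the trace is $t$.

(2) Let $K$ be complete in $H$ with $|K|=d+2$. For a pair $e=\{u,v\}\subseteq K$, put $t_e=(u,v\mid K\setminus e)$. Given distinct pairs $e,e'\subseteq K$, form $F$ as follows. Make $K$ complete. Join each $w\notin K$ to both vertices of $e$ if it is adjacent to both in $H$, and do the same for $e'$.

The graph $F$ is triangulated. The DAGs $G_{F,t_e}$ and $G_{F,t_{e'}}$ have different skeletons and in-degree at most $\max(d,4)=d$. Some $(a,b\mid Z)\in L$ distinguishes them, and so it detects one of $t_e,t_{e'}$ in $F$. Say it detects $t_e$, where $e=\{u,v\}$. Since $u$ and $v$ have the same common neighbors in $F$ as in $H$, Lemma 5(2) shows that the trace is $t_e$ provided $\{a,b\}=e$.

If $e\cap e'=\emptyset$, then $u$ and $v$ have the same closed neighborhood in $F$, and $\{a,b\}=e$ as before. Thus the pairs $e\subseteq K$ for which $t_e$ is not a trace intersect one another. They form a star or a triangle, so there are at most $d+1$ of them. Together with (1), this gives the first inequality. The second follows from $\binom{d+2}2N_{d+2}\le g_d(T)$.

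(3) Consider also the case $e=\{u,v\}$ and $e'=\{u,v'\}$. An induced path of $F$ through $uv$ is either that edge or a path $w,u,v$ with $w\notin K$ and $N_F(w)=e'$. In the second case $w$ is adjacent in $H$ to $u$ but not to $v$, so a test between $w$ and $v$ is not local. Hence $\{a,b\}=e$ again. So for each $K$, at most one $t_e$ fails to be a trace.

The last assertion follows from (1) and Theorem 2 with $d=n+1$. □

An adaptive algorithm need not use a test for every trace. If $H$ is a path, for example, one test between its ends detects the deletion of any edge. We now find a large class of local tests for which such sharing is impossible.

Fix a perfect numbering $<$ of $H$. A local test $(u,v\mid S)$ with $u<v$ is *regular* if $u$ and $v$ have a common neighbor $w\notin S$ with $w<u$. We call $w$ a *witness*.

**Lemma 6.** *There are at least $h(T)$ regular tests, and each set test detects at most one of them in $H$.*

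**Proof.** Let $x$ have earlier neighbors $x_1<\dots<x_k$, and write $k=k_x$. For $1\le i\le k$, take any test inside $\{x_{i+1},\dots,x_k,x\}$ whose support contains $x$, and add $x_1,\dots,x_{i-1}$ to its conditioning set. The result is regular, with witness $x_i$. Its support determines $x$ and $i$, so no test is produced twice. The number obtained from $x$ is

$$\sum_{i=1}^k\big(\varphi(k-i+1)-\varphi(k-i)\big)=\varphi(k).$$

Grouping the complete sets by their last vertex gives $\sum_x\varphi(k_x)=h(T)$.

Now suppose that $(A,B\mid Z)$ detects a regular test $(u,v\mid S)$, where $u<v$ and $w$ is a witness. By Lemma 5(2), $w\notin Z$. Fix an induced path $\pi$ from $A$ to $B$ avoiding $Z$. By Lemma 5(1), $\pi$ uses $uv$, and no walk from $A$ to $B$ avoids $Z\cup\{u\}$.

If $u$ had a neighbor $u'<u$ on $\pi$, then $u'$ and $w$ would be equal or adjacent, as both are earlier neighbors of $u$. Replacing $u$ by $w$ would give a walk avoiding $Z\cup\{u\}$. So $u$ is earlier than its neighbors on $\pi$. By Lemma 1(1), $u$ is the earliest vertex of $\pi$.

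A second detected regular test must therefore have the form $(u,v'\mid S')$ with $u<v'$. By Lemma 5(2), $v'\ne v$, so $v',u,v$ is part of $\pi$. Its witness $w'$ is outside $Z$ and is equal or adjacent to $w$. Passing from $v'$ to $v$ through $w'$ and $w$ gives a walk avoiding $Z\cup\{u\}$, a contradiction. □

Let $Q(T)$ be the smallest worst-case number of set tests used by a deterministic adaptive algorithm that knows $T$ and outputs the equivalence class of every $G\in\mathcal D(T)$.

**Theorem 4.** *The following statements hold.*

1. *For every $T$, $\ \max\{h(T),f(T)/7\}\le Q(T)\le g(T)\le f(T)$.*
2. *Along any sequence of trees with $g(T)/n\to\infty$, we have $Q(T)=(1-o(1))\,g(T)$.*
3. *Suppose that a randomized adaptive algorithm errs with probability at most $\varepsilon$ on every DAG with moral graph exactly $H$. Then on a perfect DAG of $H$ it makes at least $(1-2\varepsilon)h(T)$ set tests in expectation. If every node has at least three vertices, then $h(T)\ge f(T)/6$.*

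**Proof.** Let $t$ be regular. Its witness is a common child of the two tested vertices in $G_{H,t}$, so $G_{H,t}$ has moral graph $H$. Let $p_t$ be the probability that the algorithm, run on a perfect DAG of $H$, makes a test that detects $t$. If it makes none, the run on $G_{H,t}$ with the same random choices has the same output. Hence $1-\varepsilon\le p_t+\varepsilon$. By Lemma 6, the expected number of tests is at least $\sum_tp_t\ge(1-2\varepsilon)h(T)$. In particular, $Q(T)\ge h(T)$.

Each node consists of its last vertex and all earlier neighbors of that vertex. So different nodes have different last vertices, and $h(T)\ge\sum_C\varphi(|C|-1)$. For $j\ge3$ we have $\varphi(j)/\varphi(j-1)=2j/(j-2)\le6$. Therefore

$$f(T)\le b+6h(T),$$

where $b$ is the number of nodes with two vertices. This completes (3).

A perfect DAG of $H$ has at least $2^b$ subgraphs with different skeletons, and all belong to $\mathcal D(T)$. Since answers are binary, $Q(T)\ge b$, and so $f(T)\le7Q(T)$. Theorem 2 with $d=n$ gives $Q(T)\le g(T)$. This proves (1).

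For (2), grouping the local tests by the last vertex of their support gives

$$g(T)=\sum_x\big(\varphi(k_x+1)-\varphi(k_x)\big)=h(T)+\sum_xk_x2^{k_x-1}.$$

Fix $j\ge1$. For $k>j$ we have $k2^{k-1}=4\varphi(k)/(k-1)\le4\varphi(k)/j$. Hence $g(T)\le(1+4/j)h(T)+nj2^{j-1}$. Let $g(T)/n\to\infty$, and then let $j\to\infty$. □

**Corollary 1.** *Let $d\ge2$ and $n\ge2d$. Given the Markov blankets, the optimal worst-case number of tests for learning DAGs of in-degree at most $d$ is $\Theta(nd^22^d)$. Without them, it is $\Theta(n^2+nd^22^d)$.*

**Proof.** Let $H$ join $i$ and $j$ when $0<|i-j|\le d$. Every DAG with moral graph $H$ has in-degree at most $d$, and they all have the same Markov blankets. By Theorem 4(3), at least $h(T)\ge(n-d)\varphi(d)=\Omega(nd^22^d)$ tests are needed. The upper bounds and the lower bound $\Omega(n^2)$ are proved in [8]. □

### 3.3. Replacing the nodes by smaller sets

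The partial order of [7] compares trees only, but one may try to refine the nodes into an arbitrary collection $\mathcal C$ of sets covering $V$. Its members might be the variable sets of separate databases. Let $H_{\mathcal C}$ join two vertices when they lie in a common member.

Consider the DAGs of in-degree at most $d$ each of whose families lies in a member of $\mathcal C$. Call $\mathcal C$ *$d$-identifying* if every two inequivalent such DAGs differ on a test whose support lies in a member.

**Theorem 5.** *For $d\ge1$, the following two statements are equivalent:*

1. *$\mathcal C$ is $d$-identifying;*
2. *$H_{\mathcal C}$ is triangulated, and each of its complete sets of size at most $d+2$ lies in a member of $\mathcal C$.*

**Proof.** (2) ⇒ (1): Apply Theorem 2 to $H=H_{\mathcal C}$.

(1) ⇒ (2): Suppose that $H_{\mathcal C}$ has a chordless cycle of length at least four. Delete one edge of the cycle, make the rest a directed path, and leave all other vertices isolated. Different choices of the deleted edge give inequivalent DAGs. A member of $\mathcal C$ contains at most two vertices of the cycle. So in each of these DAGs, a test inside a member reports dependence exactly when both tested vertices lie on the cycle. This contradicts (1).

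Suppose next that some complete set of size at most $d+2$ lies in no member. Let $K$ be a smallest one, so that $|K|\ge3$. Let $F$ be complete on $K$ and have no other edges. For a pair $e=\{u,v\}\subseteq K$, put $t_e=(u,v\mid K\setminus e)$. The DAGs $G_{F,t_e}$ are pairwise inequivalent and have in-degree at most $d$. Their families are single vertices or proper subsets of $K$, and so lie in members. By Lemma 5, the support of any test that detects $t_e$ contains $K$. Hence these DAGs agree on all tests inside members, contrary to (1). □

Thus, for in-degree at most $d$, each node with more than $d+2$ vertices can be replaced by its subsets of size $d+2$, and none of these subsets can be dropped altogether. The two obstructions in the proof are the classical obstructions to acyclicity of a hypergraph [1].

We finish with the earlier work closest to Theorems 2 and 5. Wienöbst and Liśkiewicz [15] and Kocaoglu [5] described what can be learned from all tests of bounded order, without restricting them to nodes. Tillman, Danks and Glymour [13] gave a procedure for combining independence information from overlapping variable sets. The causal partitions of Shah et al. [10] require each nonadjacent candidate pair to be separated inside some part, as in Theorem 1. Example 2 shows that small subsets of the nodes do not have this property.

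The algorithm of [8] and the selective greedy search of Chickering and Meek [3] run with polynomially many tests or score evaluations for bounded in-degree. Both choose their queries adaptively, whereas the list in Theorem 2 depends only on $T$ and $d$. When the nodes are much larger than $d$, the algorithm of [8] can use fewer than $g_d(T)$ tests, so Theorem 3 does not extend to adaptive algorithms.

## 4. Conclusions

When only the tree is known, the cost function of Liu, Guo and Jing is within a factor $7$ of the deterministic complexity of structural learning, for every reduced d-separation tree. When the in-degree is at most $d$, all local tests of order greater than $d$ can be discarded, although the remaining tests may find no separator for some nonadjacent pairs. For $d\ge4$, the remaining list is optimal among fixed lists of pairwise tests up to a factor $d/(d+2)$.

For $d=2$ and $d=3$, we have shown only that the shortest fixed list has between $g_{d-1}(T)$ and $g_d(T)$ tests. All our results assume correct answers, and we have not studied the effect of statistical errors.
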